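\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\vphi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\pimin}{\pi_{\min}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

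\begin{document}
\title{Provably Learning Gaussian Mixtures by EM\\ with Unknown, Unequal Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The EM algorithm for Gaussian mixtures is normally run with a separate learned covariance matrix for each component. Existing global guarantees for several clusters assume that the covariances are known, and whether such a guarantee holds for the usual algorithm has been open even for two clusters. We prove one for any number $m$ of clusters. With $O(m\log m)$ randomly initialized components (for balanced weights) and sufficient separation, unmodified population EM converges to the true mixture, with KL loss $O(1/t)$. The exponent is the best that holds for every fitted width. Given more components, the true covariances may be arbitrary, and given one cluster, every initialization succeeds. The constants in this result come from compactness. For EM with eigenvalues clipped to a known interval we prove explicit polynomial bounds on separation, iterations and samples, down to an accuracy exponentially small in the squared separation. Both proofs compare the M-step with an Ornstein--Uhlenbeck motion of the components, along which the loss of a cluster falls at the rate of a relative Fisher information.
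\end{abstract}

\section{Introduction}

A Gaussian mixture describes each cluster of a data set by a weight, a mean and a covariance matrix, and expectation--maximization (EM) fits all three by closed-form updates \citep{dempster}. Learning the covariances is a main reason to prefer EM to $k$-means, since it lets clusters differ in size, shape and orientation.

It is also the least understood part of the algorithm. When the covariances are known, EM can be trapped if it fits exactly the true number of components \citep{jin}, while a gradient variant converges from a random start if it fits a logarithmic factor more \citep{xu2024,zhou}. When they are learned, the guarantees for several clusters require a start near the truth. \citet[Section~1.1]{bing} point out that, with unknown weights and covariance, it is unclear whether a global guarantee is possible even for two components. \citet{dwivedi} leave the fit with many components and free covariances open even when the data form a single Gaussian. The difficulty is that a component may collapse onto a point, flatten onto a hyperplane, or stretch over several clusters. Sublevel sets of the loss are not compact, and the loss is not uniformly smooth on them.

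We answer the convergence question for over-parameterized EM on separated clusters. The starting point is an argument of \citet{candocia} for mixtures of linear experts. They differentiate the loss in a direction that points toward the truth, evaluate the derivative by Stein's lemma, and use the Gaussian log-Sobolev inequality to show that it exceeds the loss, up to a term that the weight update removes. Their components are Gaussians whose covariances depend on the expert parameters. Moving these parameters in a straight line leaves an error term, which they control by starting the experts very close to the truth. We observe that, once the whole covariance is free, there is a direction with no error term:
\begin{equation}\label{eq:path}
\mu(s)=\mu+s(\mu^*_\ell-\mu),\qquad \Sigma(s)=\Sigma+2s(\Sigma^*_\ell-\Sigma).
\end{equation}
The covariance moves toward that of cluster $\ell$ twice as fast as the mean does. To first order this is the Ornstein--Uhlenbeck flow, which acts linearly on densities and therefore treats a mixture as a single object.

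Our main result (Theorem~\ref{thm:free}) says that, when the clusters overlap little enough, every EM step on a given sublevel set lowers the loss $\cL$ by a constant multiple of $\cL^2$. This holds however degenerate the fitted components are. In detail, we prove the following.
\begin{itemize}[nosep,leftmargin=*]
\item \textbf{Global convergence of unmodified EM} (Theorem~\ref{thm:free}, Corollary~\ref{cor:global}). Population EM on weights, means and full covariances converges to the truth from a random start, with loss $O(1/t)$. It needs no step size, regularization or pruning. No larger exponent holds for all widths (Proposition~\ref{prop:sharp}).
\item \textbf{Polynomial bounds for eigenvalue-constrained EM} (Theorem~\ref{thm:clip}). For bounded condition number and balanced weights, separation of order $\sqrt{dm}$ suffices. Neither the separation nor the population rate depends on the fitted width, and polynomially many samples are enough.
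\item \textbf{A way to remove the accuracy floor.} Treating clusters separately produces an additive error. For Theorem~\ref{thm:free} we replace it by a relative error, using a growth bound for signed sums of Gaussians (Lemma~\ref{lem:sums}).
\end{itemize}

\section{Related Work}

\paragraph{EM with known covariances.}
\citet{balakrishnan} developed the local theory, and \citet{xu2016} and \citet{daskalakis} proved global convergence for two balanced components. \citet{balanov} recently showed that population EM with free weights converges globally for every mixture on the line with a known common variance. Their proof counts zeros of univariate functions and needs no separation.

\paragraph{Over-parameterized mixtures.}
For identity covariances, \citet{xu2024} treat gradient EM on one cluster. \citet{zhou} treat $m$ clusters with $n\gtrsim m\log m$ components, nearly optimized weights and separation $\Omega(\sqrt{dn})$, and obtain convergence to zero loss. \citet{zhang} show, for a related gradient method with $d$ much larger than $n$, that separation $10\sqrt d$ gives exponentially small loss and $d^{1/2-\epsilon}$ can fail. \citet{candocia} carry the framework of \citet{zhou} over to Gaussian-gated linear experts. Earlier, \citet{dasgupta} analyzed a two-round variant of EM with pruning for spherical clusters.

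\paragraph{EM with learned covariances.}
Local convergence is known for spherical components with unequal variances \citep{kwon} and for a shared unknown covariance \citep{bing}. \citet{chenzhang} allow unequal covariances in a hard-assignment variant started from a good clustering. \citet{dwivedi} obtain sharp rates for a symmetric two-component fit, with one shared variance, to a single Gaussian. Moment methods learn general mixtures without separation \citep{moitra}, but say nothing about EM.

\paragraph{Origins of the tools.}
For identity covariances, the identity in Lemma~\ref{lem:direction} reduces to the projection formula of \citet{xu2024}, who draw on \citet{chen2024}. It is a form of the classical entropy dissipation identity. Evolving Gaussian parameters by a Langevin flow is familiar from variational inference \citep{lambert}. Lemma~\ref{lem:lsi} adapts the log-Sobolev step of \citet{candocia}. They apply the inequality to posterior weights under a true component, whereas we apply it to the likelihood ratio under each fitted component. The entropy decomposition behind it is standard \citep{chafai}; see also \citet{nilesweed} on such inequalities up to reweighting. Lemma~\ref{lem:sums} is in the spirit of Bernstein inequalities for analytic families \citep{roytwarf}, and its proof uses the classical device of removing one exponential at a time by differentiation.

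\section{Learning a Mixture of General Gaussians}

\subsection{Problem Statement}
Let $\vphi(\cdot;\mu,\Sigma)$ be the Gaussian density on $\R^d$, and let $\gamma:=\vphi(\cdot;0,I)$. The truth and the fitted model are
\[
p_*=\sum_{\ell=1}^m\pi^*_\ell\vphi^*_\ell,\quad \vphi^*_\ell:=\vphi(\cdot;\mu^*_\ell,\Sigma^*_\ell),
\qquad\qquad
p=\sum_{i=1}^n\pi_i\vphi_i,\quad \vphi_i:=\vphi(\cdot;\mu_i,\Sigma_i).
\]
All weights are positive and all covariances are positive definite. We write $\theta=(\pi_i,\mu_i,\Sigma_i)_{i\le n}$, $\pimin:=\min_\ell\pi^*_\ell$ and $r:=p_*/p$. Expectations under $p_*$ and $\vphi^*_\ell$ are $\E_{p_*}$ and $\E_\ell$.

\subsection{EM Algorithm}
The \textbf{E-step} forms the posteriors $\psi_i:=\pi_i\vphi_i/p$. The \textbf{M-step} maximizes
$Q(\theta'\mid\theta):=\E_{p_*}\sum_i\psi_i\log(\pi_i'\vphi_i')$
over all $\theta'$ with covariances in a set $\cS$. The maximizer $\theta^+$ is
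\begin{equation}\label{eq:em}
\pi_i^+=\E_{p_*}\psi_i,\qquad
\mu_i^+=\frac{\E_{p_*}[\psi_i x]}{\pi_i^+},\qquad
\Sigma_i^+\in\argmin_{\Sigma\in\cS}\big\{\log\det\Sigma+\tr(\Sigma^{-1}\Gamma_i)\big\},
\end{equation}
where $\Gamma_i:=\E_{p_*}[\psi_i(x-\mu_i^+)(x-\mu_i^+)^\top]/\pi_i^+$. We consider two choices of $\cS$.

In \emph{unconstrained EM}, $\cS$ contains all positive definite matrices and $\Sigma_i^+=\Gamma_i$. This is the textbook algorithm. The population update is always defined, because $\psi_i>0$ implies $\Gamma_i\succ0$.

In \emph{constrained EM}, $\cS$ is a closed convex subset of $\{\Sigma:\kappa^{-1}I\preceq\Sigma\preceq I\}$ that contains $I$ and the true covariances. For the whole interval, the update clips the eigenvalues of $\Gamma_i$. Diagonal and spherical models are also covered. Such constraints are a standard remedy for the unboundedness of the sample likelihood \citep{ingrassia}.

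\subsection{Loss}
The loss is $\cL(\theta):=\KL(p_*\|p)$. The \emph{gain} of a step is
\begin{equation}\label{eq:gain}
G(\theta):=Q(\theta^+\mid\theta)-Q(\theta\mid\theta)
=\KL(\pi^+\|\pi)+\max_{\mu'_i\in\R^d,\ \Sigma'_i\in\cS}\E_{p_*}\sum_i\psi_i\log\frac{\vphi_i'}{\vphi_i}.
\end{equation}
Both terms on the right are nonnegative.

\begin{claim}\label{claim:descent}
$\cL(\theta^+)\le\cL(\theta)-G(\theta)$.
\end{claim}
This is Jensen's inequality applied to $\log(p^+/p)=\log\sum_i\psi_i\,\pi_i^+\vphi_i^+/(\pi_i\vphi_i)$.

\section{Results}

\subsection{Assumptions}
We measure separation by the overlap of the components and by the distance between their means:
\[
\omega:=\max_{\ell\ne j}\int\sqrt{\vphi^*_\ell\vphi^*_j},\qquad
\Delta:=\min_{\ell\ne j}|\mu^*_\ell-\mu^*_j|,\qquad
D_{\max}:=\max_{\ell,j}|\mu^*_\ell-\mu^*_j| .
\]
For $m=1$ put $\omega=0$ and $\Delta=\infty$. The overlap is affine invariant, and it can be small even if all the means coincide. Some statements use the following condition.

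\begin{assumption}[Bounded covariances]\label{ass:cov}
$\kappa^{-1}I\preceq\Sigma^*_\ell\preceq I$ for every $\ell$.
\end{assumption}
The upper bound fixes the unit of length. By \eqref{eq:overlap} below it implies $\omega\le e^{-\Delta^2/8}$. Unless stated otherwise, $c$ and $C$ are positive universal constants.

\subsection{Initialization \& Algorithm}
Algorithm~\ref{alg:main} offers two random starts. The point start is the usual one. The subsample start, borrowed from robust statistics \citep{rousseeuw}, is affine equivariant and needs no knowledge of scale.

\begin{algorithm}[ht]
\caption{Population EM with learned covariances}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} fitted width $n$, covariance set $\cS$
\STATE Set $\pi_i^{(0)}=1/n$ and initialize the components independently by one of two rules:
\STATE \quad\textbf{Point start:} draw $\mu_i^{(0)}\sim p_*$ and set $\Sigma_i^{(0)}=I$
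\STATE \quad\textbf{Subsample start} (unconstrained EM): use the sample mean and covariance of $d+1$ draws from $p_*$
\FOR{$t=0,1,2,\dots$}
\STATE $\theta^{(t+1)}\gets(\theta^{(t)})^+$ as in \eqref{eq:em}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Write $\cL^{(t)}:=\cL(\theta^{(t)})$. The analysis uses only one property of the start, a bound on its loss that does not depend on the separation.

\begin{lemma}[Initialization]\label{lem:init}
Let $\delta\in(0,1)$.
\begin{enumerate}[nosep]
\item Under Assumption~\ref{ass:cov}, if $n\ge16\pimin^{-1}\log(m/\delta)$, the point start has $\cL^{(0)}\le3d\log(e\kappa)$ with probability at least $1-\delta$.
\item If $n\ge16\pimin^{-(d+1)}\log(m/\delta)$, the subsample start has $\cL^{(0)}\le b_d+\log(4\pimin^{-d})$ with probability at least $1-\delta$, where $b_d$ depends only on $d$.
\item If $m=1$, unconstrained EM has $\cL^{(1)}\le\log n$ from every start.
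\end{enumerate}
\end{lemma}

\subsection{Main Results}

\begin{theorem}[Convergence of unconstrained EM]\label{thm:free}
For all $d,n\ge1$, $\pi_0>0$ and $L_0<\infty$ there are $\omega_0\in(0,1)$ and $C_0<\infty$, depending only on these four numbers, with the following property. If $\pimin\ge\pi_0$, $\omega\le\omega_0$ and $\cL^{(0)}\le L_0$, then unconstrained EM satisfies
\[
\cL^{(t)}\le C_0/t\qquad\text{for all }t\ge1 .
\]
Moreover, the mixing measure $\sum_i\pi_i^{(t)}\delta_{(\mu_i^{(t)},\Sigma_i^{(t)})}$ converges weakly to $\sum_\ell\pi^*_\ell\delta_{(\mu^*_\ell,\Sigma^*_\ell)}$.
\end{theorem}

The three parts of Lemma~\ref{lem:init} turn this into three global statements.

\begin{corollary}[Global convergence]\label{cor:global}
Unconstrained EM recovers the true mixing measure, with $\cL^{(t)}=O(1/t)$, in each of the following cases:
\begin{enumerate}[nosep]
\item with probability $1-\delta$ from the point start, if Assumption~\ref{ass:cov} holds, $n\ge16\pimin^{-1}\log(m/\delta)$ and $\Delta\ge\Delta_0(d,n,\pimin,\kappa)$;
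\item with probability $1-\delta$ from the subsample start, for arbitrary true covariances, if $n\ge16\pimin^{-(d+1)}\log(m/\delta)$ and $\omega\le\omega_0(d,n,\pimin)$;
\item from every start and for all $d$ and $n$, if $m=1$.
\end{enumerate}
\end{corollary}

The thresholds $\omega_0$ and $\Delta_0$ are not explicit. Constraining the covariances makes every bound polynomial.

\begin{theorem}[Convergence of constrained EM]\label{thm:clip}
Let Assumption~\ref{ass:cov} hold, let $n\ge16\pimin^{-1}\log(m/\delta)$, and suppose
\begin{equation}\label{eq:sep}
\Delta^2\ \ge\ Cd\Big(\kappa+\frac{\log(e\kappa)}{\pimin}\Big).
\end{equation}
Put $\eps_*:=C\kappa^3e^{-c\Delta^2/\kappa}$. With probability at least $1-\delta$, constrained EM from the point start satisfies
\[
\cL^{(t)}\le\max\Big\{\frac{C\kappa^4\big(d\log(e\kappa)+\log m\big)}{t},\ \eps_*\Big\}\qquad\text{for all }t\ge1 .
\]
Next let $\eps_*<\eps\le1$, and replace $\E_{p_*}$ in \eqref{eq:em} by the average over one sample of size
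$N\ge\poly(d,n,\kappa,1/\pimin,D_{\max},1/\eps,\log(1/\delta))$.
Then, with probability at least $1-2\delta$, we have $\cL^{(t)}\le2\eps$ for all $t\ge\poly(d,\kappa,1/\pimin,1/\eps)$.
\end{theorem}

Both theorems follow from an inequality $G\gtrsim\cL^2$ on a sublevel set. The M-step does at least as well as any competitor, so it is enough to exhibit one good direction. Define
\[
\cA_\ell f:=\nabla\cdot\big(\Sigma^*_\ell\nabla f+(x-\mu^*_\ell)f\big)=\nabla\cdot\big(\vphi^*_\ell\,\Sigma^*_\ell\nabla(f/\vphi^*_\ell)\big).
\]

\begin{lemma}[Descent direction]\label{lem:direction}
The derivative of a Gaussian density $\vphi$ along \eqref{eq:path} at $s=0$ is $\cA_\ell\vphi$. For every finite positive combination $f$ of Gaussian densities,
\[
\E_\ell\big[\cA_\ell f/f\big]=\E_\ell\big|(\Sigma^*_\ell)^{1/2}\nabla\log(f/\vphi^*_\ell)\big|^2 .
\]
\end{lemma}

For $m=1$ and $f=p$, the left side is the rate at which $\cL$ decreases along \eqref{eq:path}. Every stationary point of the loss therefore has $p=p_*$. The log-Sobolev inequality makes this quantitative.

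\begin{lemma}[Fisher information vs.\ loss]\label{lem:lsi}
If $\Sigma_i\preceq I$ for all $i$, then
$\E_{p_*}|\nabla\log r|^2\ge2\big(\cL-\KL(\pi^+\|\pi)\big)$.
\end{lemma}

The subtracted term is the first term of the gain \eqref{eq:gain}. So either the ordinary weight update removes half of the loss, or the Fisher information is at least $\cL$. In the second case we send each component toward its nearest true center and bound the interaction between clusters. This proves Theorem~\ref{thm:clip}.

For Theorem~\ref{thm:free} we suppose that $G/\cL^2\to0$ along a sequence with $\omega\to0$. Lemma~\ref{lem:direction} shows that each cluster is fitted exactly in the limit. We then write $p_*-p=\sum_\ell e_\ell-f$. Here $e_\ell$ is the error made by the components that stay comparable to cluster $\ell$, and $f\ge0$ collects those that collapse, escape or are too wide. We show that these pieces become orthogonal in $L^2(1/p)$, however small each of them is. Moving the first kind of component along \eqref{eq:path}, while lowering the weights of the second kind, then decreases the loss at a rate comparable to $\chi^2(p_*\|p)\ge\cL$. This is the required contradiction.

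\section{Conclusion and Future Work}

Learning a separate covariance for each component does not prevent over-parameterized EM from converging globally on separated clusters. It also gives the model a useful symmetry: the family of all Gaussians is preserved by the Ornstein--Uhlenbeck flow, which turns the combination of Stein's lemma and the log-Sobolev inequality into an argument that needs no warm start.

The main remaining question is whether unconstrained EM succeeds from the point start at polynomial separation. Remark~\ref{rem:level} shows that a proof would have to use more about the start than an upper bound on its loss. It would also be useful to know whether $C_0$ is polynomial in $n$ when $m=1$.

\paragraph{Limitations.}
Theorem~\ref{thm:free} concerns population EM, and we give no estimate of $\omega_0$ or $C_0$. The subsample start needs a width exponential in $d$. Theorem~\ref{thm:clip} is explicit and covers samples, but it needs known bounds on the eigenvalues and guarantees accuracy only down to $\eps_*$. Neither theorem covers strongly overlapping clusters.

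\appendix
\section{Notation, Constants, and Preliminaries}

\subsection{Notation and constants}\label{sec:const}
Put $w_i:=\Sigma_i^{-1}(x-\mu_i)$ and $T_i:=(x-\mu_i)^\top\Sigma_i^{-1}(x-\mu_i)$. The derivative of $\log\vphi_i$ along \eqref{eq:path} at $s=0$ is the quadratic polynomial
\begin{equation}\label{eq:g}
g_{i,\ell}:=(\mu^*_\ell-\mu_i)^\top w_i+w_i^\top(\Sigma^*_\ell-\Sigma_i)w_i-\tr\big(\Sigma_i^{-1}(\Sigma^*_\ell-\Sigma_i)\big).
\end{equation}
By Lemma~\ref{lem:direction}, $\vphi_ig_{i,\ell}=\cA_\ell\vphi_i$. Since $\log_+(1/r)\le1/r$ and $\E_{p_*}[1/r]=1$, we also have
\begin{equation}\label{eq:logplus}
\pi^*_\ell\,\E_\ell\log_+r\le\E_{p_*}\log_+r\le\cL+1 .
\end{equation}

For constrained EM we fix
\[
L_1:=3d\log(e\kappa)+1,\qquad K:=\frac{2(L_1+2)}{\pimin}+2\kappa d,\qquad \Lambda:=L_1+\log m+d\log(e\kappa).
\]
The constant in \eqref{eq:sep} is chosen so that $\Delta^2\ge1024K$. By the \emph{constrained setting} we mean this inequality together with Assumption~\ref{ass:cov}, $\Sigma_i\in\cS$ for all $i$, and $\cL\le L_1$. In this setting we use
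\[
\tilde\vphi_i:=(2\pi/\kappa)^{d/2}\vphi_i=c_ie^{-T_i/2},\qquad V:=-\log\sum_i\pi_i\tilde\vphi_i ,
\]
where $\kappa^{-d/2}\le c_i\le1$, so that $V\ge0$. We let $\ell(i)$ index a true mean nearest to $\mu_i$, and define
\[
P:=\E_{p_*}\sum_i\psi_i\,g_{i,\ell(i)},\qquad
P^\circ:=\sum_j\pi^*_j\,\E_j\sum_i\psi_i\,g_{i,j}=\sum_j\pi^*_j\,\E_j\big[\cA_jp/p\big].
\]

\subsection{Gaussian facts}
We use four standard facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{Log-Sobolev inequality} \citep{gross}. Under a Gaussian with covariance at most $I$, every smooth positive integrable $F$ satisfies $\E[F\log F]-\E F\log\E F\le\frac12\E[|\nabla F|^2/F]$.
\item \emph{Hypercontractivity} \citep[Chapter~5]{janson}. Under any Gaussian, a polynomial $g$ of degree at most two satisfies $\|g\|_{L^k}\le Ck\|g\|_{L^2}$ for all $k\ge2$.
\item \emph{Identifiability} \citep{yakowitz}. Distinct Gaussian densities are linearly independent.
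\item \emph{Overlap.} With $\bar\Sigma=(\Sigma+\Sigma')/2$,
\begin{equation}\label{eq:overlap}
\int\sqrt{\vphi(\cdot;\mu,\Sigma)\vphi(\cdot;\mu',\Sigma')}
=\frac{(\det\Sigma\det\Sigma')^{1/4}}{(\det\bar\Sigma)^{1/2}}
\exp\Big(-\tfrac18(\mu-\mu')^\top\bar\Sigma^{-1}(\mu-\mu')\Big),
\end{equation}
and the prefactor is at most one.
\end{enumerate}

Say that a sequence of Gaussian densities \emph{converges} if its parameters converge and the limiting covariance is positive definite. Say that it \emph{vanishes} if it tends to zero almost everywhere.

\begin{lemma}[Dichotomy]\label{lem:dich}
Every sequence of Gaussian densities on $\R^d$ has a subsequence that converges or vanishes.
\end{lemma}
\begin{proof}
Consider the overlap with $\gamma$. The prefactor in \eqref{eq:overlap} is then $\prod_a\big(2\sqrt{\sigma_a}/(1+\sigma_a)\big)^{1/2}$, where the $\sigma_a$ are the eigenvalues of $\Sigma$. If the overlap stays bounded below along a subsequence, these eigenvalues stay in a compact subset of $(0,\infty)$, and then the means stay bounded. Otherwise $\sqrt{\vphi\gamma}\to0$ in $L^1$, and a subsequence tends to zero almost everywhere.
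\end{proof}

\subsection{Stein's lemma and the log-Sobolev step}

\begin{proof}[Proof of Lemma~\ref{lem:direction}]
A Gaussian density satisfies $\nabla_\mu\vphi=-\nabla\vphi$ and $\nabla_\Sigma\vphi=\frac12\nabla^2\vphi$. Its derivative along \eqref{eq:path} is therefore
$\nabla\cdot\big((\mu-\mu^*_\ell)\vphi+(\Sigma^*_\ell-\Sigma)\nabla\vphi\big)$.
This equals $\cA_\ell\vphi$ because $-\Sigma\nabla\vphi=(x-\mu)\vphi$.

Put $u:=\nabla\log(f/\vphi^*_\ell)$. Then $\cA_\ell f=\nabla\cdot(f\Sigma^*_\ell u)$ and $\nabla\log f=u-(\Sigma^*_\ell)^{-1}(x-\mu^*_\ell)$, so
\[
\cA_\ell f/f=\nabla\cdot(\Sigma^*_\ell u)-(x-\mu^*_\ell)^\top u+u^\top\Sigma^*_\ell u .
\]
The field $u$ and its derivative grow polynomially. By Stein's lemma (Gaussian integration by parts), the first two terms cancel under $\E_\ell$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lsi}]
Apply (F1) to $F=r$ under $\vphi_i$. Since $\pi_i\vphi_ir=\psi_ip_*$, all the integrals are finite and $\int r\vphi_i=\pi_i^+/\pi_i$. Multiplying by $\pi_i$ gives
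\[
\E_{p_*}[\psi_i\log r]-\pi_i^+\log(\pi_i^+/\pi_i)\le\tfrac12\E_{p_*}\big[\psi_i|\nabla\log r|^2\big].
\]
Sum over $i$.
\end{proof}

\section{Initialization and Global Convergence}

\subsection{Initialization: proof of Lemma~\ref{lem:init}}
For items 1 and 2, call $i$ \emph{good for $\ell$} if all the points used to initialize it came from cluster $\ell$ and $\KL(\vphi^*_\ell\|\vphi_i)\le b$. We choose $b$ so that this has probability at least $\lambda_\ell/2$, where $\lambda_\ell=\pi^*_\ell$ in item~1 and $\lambda_\ell=(\pi^*_\ell)^{d+1}$ in item~2.

In item~1, $\KL(\vphi^*_\ell\|\vphi_i)\le\frac12(d\log\kappa+|\mu_i-\mu^*_\ell|^2)$, so Markov's inequality allows $b=d+\frac d2\log\kappa$. In item~2, affine equivariance shows that, given that the $d+1$ points came from cluster $\ell$, the law of $\KL(\vphi^*_\ell\|\vphi_i)$ depends only on $d$. This variable is almost surely finite, and we take $b=b_d$ to be a median.

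By the Chernoff bound, fewer than $n\lambda_\ell/4$ indices are good for $\ell$ with probability at most $e^{-n\lambda_\ell/16}\le\delta/m$. Suppose that this happens for no $\ell$. Let $\bar\vphi_\ell$ be the average of the components that are good for $\ell$, and let $\lambda:=\min_\ell\lambda_\ell/\pi^*_\ell$. The good sets are disjoint, so $p\ge\frac\lambda4\sum_\ell\pi^*_\ell\bar\vphi_\ell$. Joint convexity of the KL divergence gives $\cL^{(0)}\le\log(4/\lambda)+b$, which proves both items.

For item~3, compare $\theta^+$ with the parameter that has weights $1/n$ and all components equal to $p_*$. By Claim~\ref{claim:descent},
\[
\cL(\theta^+)\le\cL(\theta)-\E_{p_*}\sum_i\psi_i\log\frac{p_*}{n\psi_ip}=\log n+\E_{p_*}\sum_i\psi_i\log\psi_i\le\log n .\tag*{\qed}
\]

\subsection{The global-convergence theorems}

\begin{proposition}[One unconstrained step]\label{prop:free}
Given $d,n,\pi_0,L_0$, there are $\omega_0\in(0,1)$ and $C_0<\infty$ such that unconstrained EM has $G(\theta)\ge\cL(\theta)^2/C_0$ whenever $\pimin\ge\pi_0$, $\omega\le\omega_0$ and $\cL(\theta)\le L_0$.
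\end{proposition}

\begin{proposition}[One constrained step]\label{prop:clip}
In the constrained setting, suppose $\cL\ge\eps_*$. Then at least one of the following holds:
\begin{enumerate}[nosep,label=(\alph*)]
\item $\KL(\pi^+\|\pi)\ge\cL/2$;
\item there are $\Sigma_i'\in\cS$, and $\mu_i'$ on the segment from $\mu_i$ to $\mu^*_{\ell(i)}$, such that
\[
\E_{p_*}\sum_i\psi_i\log(\vphi_i'/\vphi_i)\ge\cL^2/(656\kappa^4\Lambda).
\]
\end{enumerate}
In either case $G\ge\cL^2/(656\kappa^4\Lambda)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
By Claim~\ref{claim:descent} the loss never exceeds $L_0$, so $\cL^{(t+1)}\le\cL^{(t)}-(\cL^{(t)})^2/C_0$. While the loss is positive, this gives $1/\cL^{(t+1)}\ge1/\cL^{(t)}+1/C_0$. Hence $\cL^{(t)}\le C_0/t$.

By Pinsker's inequality, $p^{(t)}\to p_*$ in $L^1$. Any subsequence has a further one along which $p^{(t)}\to p_*$ almost everywhere, the weights converge, and every component converges or vanishes. The weighted limits of the convergent components then sum to $p_*$. Their weights thus have total mass one, and (F3) identifies the limiting mixing measure as the true one.
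\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clip}]
On the event of Lemma~\ref{lem:init}(1), all the iterates have $\cL\le L_1$. The same recursion, with $656\kappa^4\Lambda$ in place of $C_0$, applies until the loss falls below $\eps_*$, and the loss stays below $\eps_*$ afterwards. The sample version is proved in Appendix~\ref{sec:sample}.
\end{proof}

\subsection{One constrained step: proof of Proposition~\ref{prop:clip}}
Since $\nabla\log p_*=\sum_j(\pi^*_j\vphi^*_j/p_*)\nabla\log\vphi^*_j$, Jensen's inequality gives
\[
p_*|\nabla\log r|^2\le\sum_j\pi^*_j\vphi^*_j\,|\nabla\log(p/\vphi^*_j)|^2 .
\]
Apply Lemma~\ref{lem:direction} with $f=p$, use $\Sigma^*_j\succeq\kappa^{-1}I$, and then apply Lemma~\ref{lem:lsi}. This yields
\[
P^\circ\ge\kappa^{-1}\E_{p_*}|\nabla\log r|^2\ge2\kappa^{-1}\big(\cL-\KL(\pi^+\|\pi)\big).
\]
If (a) fails, then $P^\circ\ge\cL/\kappa$, and Lemma~\ref{lem:cross} gives $P\ge\cL/(2\kappa)$. Take $s=\cL/(164\kappa^3\Lambda)$, which is at most $1/(4\kappa)$ because $\cL\le\Lambda$. Lemma~\ref{lem:smooth} then gives (b). The final assertion follows from \eqref{eq:gain} and $\cL\le\Lambda$. \qed

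\subsection{One unconstrained step: proof of Proposition~\ref{prop:free}}
Suppose the proposition fails. Then for every $k\ge2$ there are a truth and a parameter with
\begin{equation}\label{eq:contra}
\pimin\ge\pi_0,\qquad\omega\le1/k,\qquad\cL\le L_0,\qquad G<\cL^2/k .
\end{equation}
In particular $\cL>0$ and $G\to0$. We suppress $k$ and pass to subsequences freely. In this proof, bounds are asserted for large $k$, and constants may depend on the sequence but not on $k$. Since $m\le1/\pi_0$, we may assume that $m$ is constant, that the fitted weights converge, and that $\pi^*_\ell\to a_\ell>0$.

\paragraph{Step 1 (one frame for each cluster).}
\emph{Frame $\ell$} is the coordinate system $y=(\Sigma^*_\ell)^{-1/2}(x-\mu^*_\ell)$, with densities and their linear combinations transformed by the Jacobian. In this frame $\vphi^*_\ell=\gamma$, and $\cA_\ell$ becomes $\cA f=\nabla\cdot(\nabla f+yf)$. The quantities $\cL$, $G$, $\omega$, $r$ and the inner product
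\[
\ip{u,v}:=\int\frac{uv}{p},\qquad \|u\|^2:=\ip{u,u},
\]
do not depend on the frame.

By Lemma~\ref{lem:dich}, we may assume that each of the Gaussians $\vphi_i$, $\vphi^*_j$ and $\vphi(\cdot;\mu^*_j,2\Sigma^*_j)$ converges or vanishes in each frame. None of them converges in two frames $\ell\ne j$. Otherwise $\Sigma^*_\ell$ and $\Sigma^*_j$ would be comparable up to constant factors, and $\mu^*_\ell$ and $\mu^*_j$ would be at bounded Mahalanobis distance. By \eqref{eq:overlap} this contradicts $\omega\to0$.

Let $I_\ell$ be the set of indices $i$ for which $\vphi_i$ converges in frame $\ell$. These sets are disjoint. In frame $\ell$ we have, almost everywhere,
\[
p_*\to a_\ell\gamma,\qquad p\to\bar p_\ell:=\lim\sum_{i\in I_\ell}\pi_i\vphi_i .
\]
If $\bar p_\ell$ were zero, Fatou's lemma would give $\E_\ell\log_+r\to\infty$, contrary to \eqref{eq:logplus}. So some $i\in I_\ell$ has positive limiting weight, and hence $\gamma/p\le Ce^{C|y|^2}$ in frame $\ell$. It follows that $\E_\ell(\vphi^*_\ell/p)^\tau\le C$ for some $\tau>0$ and all $\ell$. By convexity,
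\begin{equation}\label{eq:renyi}
\int r^{1+\tau}p\le\sum_\ell\pi^*_\ell\,\E_\ell(\vphi^*_\ell/p)^\tau\le C .
\end{equation}

\paragraph{Step 2 (each cluster is fitted in the limit).}
Work in frame $\ell$. Let $i\in I_\ell$, and let $g$ be either $1$ or $g_{i,\ell}$. The coefficients of $g$ converge, by \eqref{eq:g}. For a measurable set $E$, H\"older's inequality, \eqref{eq:renyi} and $\pi_i\vphi_i\le p$ give
\[
\int_E r\,\pi_i\vphi_i|g|\le C\Big(\int_E\vphi_i|g|^{1+1/\tau}\Big)^{\tau/(1+\tau)}\le C\Big(\int_Ee^{-c|y|^2}\Big)^{\tau/(1+\tau)} .
\]
The functions $r\pi_i\vphi_ig$ are therefore uniformly integrable and tight. By Vitali's theorem we may pass to the limit under the integral, with $r\to a_\ell\gamma/\bar p_\ell$.

Apply Lemma~\ref{lem:test} twice, with $g_i=0$ outside $I_\ell$. On $I_\ell$, take first $g_i=g_{i,\ell}$ and then $g_i=1$. Since $G\to0$ and $\int\cA\vphi_i=0$, the limits read
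\[
\int\gamma\,\frac{\cA\bar p_\ell}{\bar p_\ell}=0,\qquad a_\ell-\int\bar p_\ell=0 .
\]
By Lemma~\ref{lem:direction}, the first equation says that $\bar p_\ell/\gamma$ is constant. The second then gives $\bar p_\ell=a_\ell\gamma$. By (F3), every $i\in I_\ell$ with positive limiting weight has $\vphi_i\to\gamma$. Consequently, in frame $\ell$ and for each fixed $\beta'>\frac12$,
\begin{equation}\label{eq:plower}
p\to a_\ell\gamma\ \text{ almost everywhere},\qquad p\ge ce^{-\beta'|y|^2}.
\end{equation}

\paragraph{Step 3 (the error within a cluster).}
Let $I_\ell^\circ\subset I_\ell$ consist of the indices whose limiting covariance in frame $\ell$ is $\prec2I$. We call these \emph{core} indices. Define
\[
q_\ell:=\sum_{i\in I_\ell^\circ}\pi_i\vphi_i,\qquad
e_\ell:=\pi^*_\ell\vphi^*_\ell-q_\ell,\qquad
h_\ell:=\cA_\ell q_\ell+\Big(\int e_\ell\Big)q_\ell,\qquad
f:=p-\sum_\ell q_\ell .
\]
Then $f\ge0$ and $p_*-p=\sum_\ell e_\ell-f$. By Step~2, $q_\ell\to a_\ell\gamma$ in frame $\ell$. Also $\cA_\ell q_\ell=-\cA_\ell e_\ell$, because $\cA_\ell\vphi^*_\ell=0$.

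Choose $\frac12<\beta'<\beta<1$ such that every core component has limiting inverse covariance $\succ\beta I$ in its frame. Apply Lemma~\ref{lem:sums} to $e_\ell$ in frame $\ell$, and put $J_\ell:=J(e_\ell)$. We may assume that either $J_\ell=0$ for all $k$ or $J_\ell>0$ for all $k$. In the first case $e_\ell=h_\ell=0$, and we omit this $\ell$ below. In the second case, Lemma~\ref{lem:sums} and the Arzel\`a--Ascoli theorem let us assume that $e_\ell/J_\ell$ converges locally uniformly, with all its derivatives, to a function $v$. This function has $J(v)=1$, so it is not zero. Furthermore,
\begin{equation}\label{eq:dom}
|e_\ell|+|h_\ell|\le CJ_\ell(1+|y|)e^{-\beta|y|^2/2}.
\end{equation}
By \eqref{eq:plower}, \eqref{eq:dom} and dominated convergence,
\begin{equation}\label{eq:strong}
\frac{e_\ell}{J_\ell\sqrt p}\to\frac{v}{\sqrt{a_\ell\gamma}},\qquad
\frac{h_\ell}{J_\ell\sqrt p}\to\frac{-\cA v+a_\ell\gamma\int v}{\sqrt{a_\ell\gamma}}
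\qquad\text{in }L^2(dy).
\end{equation}
The function $v$ and its derivatives are $O(e^{-\beta|y|^2/2})$ with $\beta>\frac12$, so we may integrate by parts to get
\[
\frac{\ip{e_\ell,h_\ell}}{J_\ell^2}\to\frac1{a_\ell}\int\gamma\,\big|\nabla(v/\gamma)\big|^2+\Big(\int v\Big)^2 .
\]
The limit is positive. If it were zero, $v$ would be a multiple of $\gamma$ with integral zero. We have shown that
\begin{equation}\label{eq:diag}
\ip{e_\ell,h_\ell}\ge cJ_\ell^2,\qquad\|e_\ell\|+\|h_\ell\|\le CJ_\ell .
\end{equation}

\paragraph{Step 4 (all other products are negligible).}
Suppose that a sequence $u$ has $\|u\|\le C$ and tends to zero almost everywhere in frame $\ell$. Then $u/\sqrt p$ is bounded in $L^2(dy)$ and, by \eqref{eq:plower}, tends to zero almost everywhere. It therefore tends to zero weakly. With \eqref{eq:strong} this gives
\begin{equation}\label{eq:weak}
|\ip{e_\ell,u}|+|\ip{h_\ell,u}|=o(J_\ell).
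\end{equation}
We apply this to two choices of $u$.

First take $u=h_j/J_j$ with $j\ne\ell$. Its norm is bounded by \eqref{eq:diag}. By \eqref{eq:dom} and $\beta>\frac12$, we have $|u|\le C\vphi(\cdot;\mu^*_j,2\Sigma^*_j)$. This Gaussian converges in frame $j$, so it vanishes in frame $\ell$.

Second, if $f\ne0$, take $u=f/\|f\|$, noting that $\|f\|\le1$ because $f\le p$. For each non-core index $i$ we have $f\ge\pi_i\vphi_i\ge0$, hence $\|f\|\ge\pi_i\|\vphi_i\|$. Therefore
\[
0\le u\le\sum_{i\text{ not core}}\frac{\vphi_i}{\|\vphi_i\|}.
\]
Each term on the right tends to zero almost everywhere in frame $\ell$. If $i\notin I_\ell$, then $\vphi_i$ vanishes, while $\|\vphi_i\|\ge1$ by Cauchy--Schwarz. If $i\in I_\ell\setminus I_\ell^\circ$, then $\vphi_i$ converges to a Gaussian $\bar\vphi$ whose covariance has an eigenvalue at least $2$. For such a Gaussian $\int\bar\vphi^2/\gamma=\infty$, so $\|\vphi_i\|\to\infty$ by Fatou's lemma and \eqref{eq:plower}.

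\paragraph{Step 5 (conclusion).}
Put $h:=\sum_\ell h_\ell-f$ and $Z:=\sum_\ell J_\ell^2+\|f\|^2$. By \eqref{eq:diag} and \eqref{eq:weak},
\[
\int(r-1)h=\Big\langle\sum_\ell e_\ell-f,\ \sum_jh_j-f\Big\rangle
=\sum_\ell\ip{e_\ell,h_\ell}+\|f\|^2+o(Z)\ \ge\ cZ .
\]
On the other hand, $\log r\le r-1$ gives $\cL\le\|p_*-p\|^2\le CZ$.

Finally, $h=\sum_i\pi_i\vphi_ig_i$, where $g_i=g_{i,\ell}+\int e_\ell$ for $i\in I_\ell^\circ$ and $g_i=-1$ for non-core $i$. These polynomials are bounded in $L^2(\vphi_i)$, since core components converge in their frames and $|\int e_\ell|\le1$. Lemma~\ref{lem:test} and $G\to0$ now give $\cL\le C\sqrt G$. For large $k$ this contradicts \eqref{eq:contra}. \qed

\section{Technical Lemmas for the Global Convergence}

\subsection{The gain controls every direction}

\begin{lemma}\label{lem:test}
Consider unconstrained EM. Let $g_1,\dots,g_n$ be polynomials of degree at most two with $\int g_i^2\vphi_i\le b^2$. Then
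\[
\Big|\int(r-1)\sum_i\pi_i\vphi_ig_i\Big|\le Cb\big(\sqrt G+G\big).
\]
\end{lemma}
\begin{proof}
We may take $b=1$. Let $\nu$ and $\nu^+$ be the laws on $\{1,\dots,n\}\times\R^d$ with densities $\pi_i\vphi_i(x)$ and $\pi_i^+\vphi_i^+(x)$. By \eqref{eq:em}, the functions $\pi_i^+\vphi_i^+$ and $\psi_ip_*=r\pi_i\vphi_i$ have the same moments up to order two. The integral to be bounded is therefore $\E_{\nu^+}g-\E_\nu g$, where $g(i,x):=g_i(x)$. For the same reason $G=\KL(\nu^+\|\nu)$, since $\log(\vphi_i^+/\vphi_i)$ is quadratic.

By (F2), $\|g-\E_\nu g\|_{L^k(\nu)}\le Ck$ for all $k\ge2$. Expanding the exponential gives $\log\E_\nu e^{s(g-\E_\nu g)}\le Cs^2$ for $|s|\le c$. The Gibbs variational inequality then yields
\[
s(\E_{\nu^+}g-\E_\nu g)\le G+Cs^2\qquad(|s|\le c).
\]
Take $s=\pm\min\{c,\sqrt G\}$. If $G=0$, then $\nu^+=\nu$ and there is nothing to prove.
\end{proof}

\subsection{Cross-group estimates}

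\begin{lemma}[A bounded loss covers every cluster]\label{lem:cover}
In the constrained setting, for every $j$ and $x$,
\[
V(x)\le K+\kappa|x-\mu^*_j|^2,\qquad\sum_i\psi_iT_i\le2V,\qquad\E_{p_*}V\le\Lambda .
\]
\end{lemma}
\begin{proof}
For any $x'$ we have $T_i(x)\le2T_i(x')+2\kappa|x-x'|^2$. Since $c_i\le1$, it follows that $\tilde\vphi_i(x)\ge\tilde\vphi_i(x')^2e^{-\kappa|x-x'|^2}$. Averaging over $i$ with weights $\pi_i$ and using Jensen's inequality,
\[
V(x)\le2V(x')+\kappa|x-x'|^2 .
\]
Now average over $x'\sim\vphi^*_j$ to get $V(x)\le2\E_jV+\kappa d+\kappa|x-\mu^*_j|^2$. By \eqref{eq:logplus} and $\vphi^*_j\le p_*/\pi^*_j$, we have $\KL(\vphi^*_j\|p)\le(L_1+2)/\pimin$. The entropy of $\vphi^*_j$ is at most $\frac d2\log(2\pi e)$. Hence $\E_jV\le(L_1+2)/\pimin+\frac d2\log(e\kappa)$, and the first claim follows from $\log(e\kappa)\le\kappa$.

For the second claim, $T_i/2\le-\log\tilde\vphi_i=V-\log(\psi_i/\pi_i)$. Average with weights $\psi_i$ and use $\KL(\psi\|\pi)\ge0$. For the third, the entropy of $p_*$ is at most $\log m+\frac d2\log(2\pi e)$, so $\E_{p_*}V\le\cL+\log m+\frac d2\log(e\kappa)$.
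\end{proof}

\begin{lemma}[Cross-group terms]\label{lem:cross}
In the constrained setting, $|P-P^\circ|\le168\,\kappa^2e^{-\Delta^2/(4096\kappa)}$. We choose the constants in $\eps_*$ so that the right side equals $\eps_*/(2\kappa)$.
\end{lemma}
\begin{proof}
For $m=1$ we have $P=P^\circ$, so let $m\ge2$. Fix $j$ and put $z:=x-\mu^*_j$. It suffices to bound $\E_jY$, where
\[
Y:=\sum_{i:\ \ell(i)\ne j}\psi_i\,|g_{i,j}-g_{i,\ell(i)}| .
\]
For these $i$, the definition of $\ell(i)$ and $|x-\mu_i|^2\le T_i$ give
\begin{equation}\label{eq:far}
\Delta\le|\mu^*_j-\mu^*_{\ell(i)}|\le2|\mu_i-\mu^*_j|\le2\big(|z|+\sqrt{T_i}\big).
\end{equation}
Also $|w_i|^2\le\kappa T_i$ and $\|\Sigma^*_j-\Sigma^*_{\ell(i)}\|_{\mathrm{op}}\le1$. By \eqref{eq:g},
\begin{equation}\label{eq:gdiff}
|g_{i,j}-g_{i,\ell(i)}|\le2\big(|z|+\sqrt{T_i}\big)\sqrt{\kappa T_i}+\kappa T_i+\kappa d\le|z|^2+4\kappa T_i+\kappa d .
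\end{equation}
Let $\rho^2:=\Delta^2/(256\kappa)$. From $\Delta^2\ge1024K$ we get $\kappa\rho^2\ge K$ and $\rho^2\ge8d$.

Suppose first that $|z|\le\rho$. Then $V\le2\kappa\rho^2=\Delta^2/128$ by Lemma~\ref{lem:cover}, and $T_i\ge(7\Delta/16)^2\ge\Delta^2/6$ by \eqref{eq:far}. The right side of \eqref{eq:gdiff} is then at most $6\kappa T_i\le24\kappa e^{T_i/4}$. Since $\psi_i\le\pi_ie^{V-T_i/2}$,
\[
Y\le24\kappa\,e^{\Delta^2/128-\Delta^2/24}\le24\kappa\,e^{-\Delta^2/32}.
\]

Suppose instead that $|z|>\rho$. Then $V\le2\kappa|z|^2$, and Lemma~\ref{lem:cover} gives $Y\le|z|^2+8\kappa V+\kappa d\le18\kappa^2|z|^2$. On this region $|z|^2\le8e^{|z|^2/4-\rho^2/8}$. Since $\E_je^{|z|^2/4}\le2^{d/2}\le e^{\rho^2/16}$, the region contributes at most $144\kappa^2e^{-\rho^2/16}$ to $\E_jY$. Add the two bounds.
\end{proof}

\section{Regularity and Gaussian Estimates}

\subsection{Smoothness along the descent direction}

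\begin{lemma}\label{lem:smooth}
In the constrained setting, let $\vphi_i^s$ be obtained from $\vphi_i$ by \eqref{eq:path} with $\ell=\ell(i)$. For $0\le s\le1/(4\kappa)$ its covariance lies in $\cS$, and
\[
\E_{p_*}\sum_i\psi_i\log(\vphi_i^s/\vphi_i)\ge sP-41\kappa^2\Lambda s^2 .
\]
\end{lemma}
\begin{proof}
Fix $i$, and put $a:=\mu^*_{\ell(i)}-\mu_i$ and $B:=2(\Sigma^*_{\ell(i)}-\Sigma_i)$. The matrix $\Sigma(s)=(1-2s)\Sigma_i+2s\Sigma^*_{\ell(i)}$ lies in $\cS$ by convexity, and $\Sigma(s)\succeq\Sigma_i/2$. Write $|u|_s^2:=u^\top\Sigma(s)^{-1}u$. Differentiating twice,
\[
\partial_s^2\log\vphi_i^s=\tfrac12\tr\big[(\Sigma(s)^{-1}B)^2\big]-\big|a+B\Sigma(s)^{-1}(x-\mu(s))\big|_s^2 .
\]
The trace is nonnegative. We have $\|\Sigma(s)^{-1/2}B\Sigma(s)^{-1/2}\|_{\mathrm{op}}\le2\kappa$, $|a|_s^2\le\kappa|a|^2$, and $|x-\mu(s)|_s^2\le4T_i+2s^2\kappa|a|^2$. Hence
\[
-\partial_s^2\log\vphi_i^s\le2\kappa|a|^2+8\kappa^2\big(4T_i+2s^2\kappa|a|^2\big)\le3\kappa|a|^2+32\kappa^2T_i .
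\]
For every $j$, $|a|^2\le|\mu_i-\mu^*_j|^2\le2T_i+2|x-\mu^*_j|^2$. Use this bound under $\E_j$ and apply Lemma~\ref{lem:cover}:
\[
-\E_{p_*}\sum_i\psi_i\,\partial_s^2\log\vphi_i^s\le76\kappa^2\,\E_{p_*}V+6\kappa d\le82\kappa^2\Lambda .
\]
The first derivative at $s=0$ is $P$, so Taylor's theorem completes the proof.
\end{proof}

\subsection{Signed sums of Gaussians}
The coefficients in the next lemma are unrestricted. It says that cancellation near the origin forces a matching cancellation in the tails.

\begin{lemma}\label{lem:sums}
Let $\beta>0$, and let $\mathcal K$ be a compact set of pairs $(\mu,\Sigma)$ with $\Sigma\succ0$ and $\Sigma^{-1}\succ\beta I$. Put $M:=2^{n+1}-1$ and $J(e):=\max_{|\alpha|<M}|\partial^\alpha e(0)|$. For every multi-index $\alpha$ there is a constant $C_\alpha$, depending also on $d,n,\beta,\mathcal K$, such that every real linear combination $e$ of at most $n+1$ Gaussian densities with parameters in $\mathcal K$ satisfies
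\[
|\partial^\alpha e(y)|\le C_\alpha\,J(e)\exp(-\beta|y|^2/2)\qquad\text{for all }y\in\R^d .
\]
\end{lemma}
\begin{proof}
By compactness, $\Sigma^{-1}\succeq\beta_1I$ on $\mathcal K$ for some $\beta_1>\beta$. Fix a unit vector $u$ and let $F(t):=\partial^\alpha e(tu)$. Then $F=\sum_iR_i\exp(E_i)$, with at most $n+1$ terms. The $R_i$ are polynomials of degree at most $|\alpha|$. The $E_i$ are quadratics with uniformly bounded coefficients, and for a constant $B=B(\mathcal K)$,
\[
E_i'(t)\le W'(t)\quad\text{for }t\ge0,\qquad\text{where }W(t):=Bt-\beta_1t^2/2 .
\]

\emph{Annihilation.} The operator $D_i:=\frac d{dt}-E_i'$ differentiates $R_i$ and raises the degree of every other $R_j$ by at most one. So if all degrees are less than $a$, applying $D_i$ a total of $a$ times removes the $i$th term and leaves all degrees less than $2a$. Removing the terms in turn produces functions $F_0=F$ and $F_{j+1}=D_{i_j}F_j$ with $F_{M_\alpha}=0$, where $M_\alpha:=(|\alpha|+1)M$.

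\emph{Integration.} Write $E=E_{i_j}$. Variation of constants gives
\[
F_j(t)=\exp\big(E(t)-E(0)\big)F_j(0)+\int_0^t\exp\big(E(t)-E(s)\big)F_{j+1}(s)\,ds .
\]
Since $E(t)-E(s)\le W(t)-W(s)$ for $0\le s\le t$, the functions $U_j:=\exp(-W)|F_j|$ satisfy $U_j(t)\le|F_j(0)|+\int_0^tU_{j+1}$. Iterating, for $t\ge0$,
\[
|F(t)|\le\exp(W(t))\sum_{j<M_\alpha}|F_j(0)|\frac{t^j}{j!}
\le C_\alpha\exp(-\beta t^2/2)\max_{|\alpha'|<|\alpha|+M_\alpha}|\partial^{\alpha'}e(0)| .
\]
The last step holds because $F_j(0)$ is a combination of $F(0),\dots,F^{(j)}(0)$ with bounded coefficients.

\emph{Higher derivatives at the origin.} It remains to bound each $\partial^{\alpha'}e(0)$ by a multiple of $J(e)$. Take $\alpha=0$ above. Then $F_M=0$ is a monic linear differential equation of order $M$ for $F(t)=e(tu)$, whose coefficients are polynomials with bounded degrees and coefficients. Differentiating it repeatedly gives, for every $j$ and uniformly in $u$,
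\[
|F^{(j)}(0)|\le C_j\max_{j'<M}|F^{(j')}(0)|\le C_j'J(e).
\]
As a function of $u$, $F^{(j)}(0)=\sum_{|\alpha'|=j}\frac{j!}{\alpha'!}\partial^{\alpha'}e(0)\,u^{\alpha'}$ is a homogeneous polynomial of degree $j$. By equivalence of norms, its coefficients are at most a constant times its supremum on the unit sphere.
\end{proof}

\section{Additional Results}

\subsection{Finite samples}\label{sec:sample}
We prove the second part of Theorem~\ref{thm:clip}. Translate so that $\mu^*_1=0$, write $\hat\E$ for the sample average, and work on the event of Lemma~\ref{lem:init}(1), where $\cL^{(0)}\le L_1-1$.

\emph{Uniform deviations.} Let $R:=D_{\max}+C\sqrt{d+\log((N+n)/\delta)}$. A draw from $p_*$ falls outside the ball $B_R$ of radius $R$ with probability at most $\delta/(2N+2n)$. So with probability $1-\delta/2$ the sample and the initial means lie in $B_R$, and then so do all later means.

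Consider the functions $V$, $\psi_i$ and $\psi_i\log(\vphi_i'/\vphi_i)$, over all $\theta,\theta'$ with means in $B_R$ and covariances in $\cS$. Each is at most $C\kappa(R^2+|x|^2)$ in absolute value. By Cauchy--Schwarz, the complement of $B_R$ contributes at most $C\kappa R^2/\sqrt N$ to its population mean. On $B_R$ we have $\tilde\vphi_i\ge e^{-C\kappa R^2}$, so each function has partial derivatives bounded by $e^{C\kappa R^2}$ in the $O(nd^2)$ parameters. The class thus has a uniform $1/N$-net on $B_R$ of log-size at most $Cnd^2\kappa R^2$. Hoeffding's inequality on the net shows that, outside a further event of probability $\delta/2$,
\[
|\hat\E F-\E_{p_*}F|\le\xi:=C\kappa^{3/2}R^3d\sqrt{n/N}\qquad\text{for every }F\text{ in the class}.
\]

\emph{The weight update.} Put $H:=2K+4\kappa\log(16\kappa/\eps)$. For all $u>0$,
\[
u\log u-u+1\le H|u-1|+u(\log u-H)_+ .
\]
For $u\le1$ the left side is at most $1-u$, and for $u\ge1$ the bound follows by comparing derivatives. Take $u=\pi_i^+/\pi_i=\int r\vphi_i$, where $\pi^+$ is the population update. Apply Jensen's inequality to the last term, which is convex, and sum with weights $\pi_i$:
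\[
\KL(\pi^+\|\pi)\le H\|\pi^+-\pi\|_1+\E_{p_*}(\log r-H)_+ .
\]
Assumption~\ref{ass:cov} gives $\log r\le V$. By Lemma~\ref{lem:cover} and $a_+\le4e^{a/4}$, the last expectation is at most $4\kappa2^{d/2}e^{-(H-K)/(4\kappa)}\le\eps/4$. So if $\eps\le\cL\le L_1$ and case (a) of Proposition~\ref{prop:clip} holds, then $\|\pi^+-\pi\|_1\ge\eps/(4H)$.

\emph{Descent.} Put $\eta:=c\eps^2/(H^2+\kappa^4\Lambda)$ with $c$ small. A polynomial sample size ensures $n\xi\le\eta$. Suppose $\eps\le\cL\le L_1$. In case (a), the sample update moves the weights by at least $\eps/(8H)$ in $\ell_1$, so the sample gain is at least $\eta$ by Pinsker's inequality. In case (b), the same competitor $\vphi_i'$ gives a sample gain of at least $\eps^2/(656\kappa^4\Lambda)-n\xi\ge\eta$.

The function $\hat\cL:=\cL+\hat\E V-\E_{p_*}V$ is the sample negative log-likelihood up to a constant, and $|\hat\cL-\cL|\le\xi$. Claim~\ref{claim:descent} holds verbatim for sample averages, so $\hat\cL$ never increases and $\cL^{(t)}\le L_1$ for all $t$. Moreover, $\hat\cL\ge-\xi$, and $\hat\cL$ drops by $\eta$ at every step with $\cL^{(t)}\ge\eps$. Some $t\le L_1/\eta+1$ therefore has $\cL^{(t)}<\eps$. Every later iterate has $\cL\le\eps+2\xi\le2\eps$. \qed

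\subsection{Sharpness of Theorem~\ref{thm:free}}
The next proof combines the standard path-length argument of \L ojasiewicz with the quadrature construction used for lower bounds by \citet{wuyang}.

\begin{proposition}\label{prop:sharp}
Let $d=m=1$, $p_*=\gamma$, $n\ge2$ and $\zeta>0$. If unconstrained EM satisfies $\cL^{(t)}\le C_1t^{-1-\zeta}$ for all starts and all $t\ge1$, then $\zeta\le1/(2n-1)$.
\end{proposition}
\begin{proof}
Constants here may depend on $n$, $\zeta$ and $C_1$. Let $\nu_t$ be the joint law of $(i,x)$ under $\theta^{(t)}$. Let $d_H$ be the $L^2$ distance between square roots of densities. By the proof of Lemma~\ref{lem:test},
\[
d_H(\nu_{t+1},\nu_t)^2\le\KL(\nu_{t+1}\|\nu_t)=G(\theta^{(t)})\le\cL^{(t)}-\cL^{(t+1)} .
\]
Apply Cauchy--Schwarz on dyadic blocks of time. For $\cL^{(0)}\le1$, the total $d_H$-length of the trajectory is at most
\[
\sqrt{\cL^{(0)}}+\sum_{j\ge0}\Big(2^j\min\{\cL^{(0)},C_12^{-j(1+\zeta)}\}\Big)^{1/2}\le C\big(\cL^{(0)}\big)^{\zeta/(2+2\zeta)} .
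\]
Let $\mathcal M$ be the set of product laws $\lambda\otimes\gamma$. Corollary~\ref{cor:global}(3) gives $d_H(\nu_t,\mathcal M)\to0$, so the length is at least $d_H(\nu_0,\mathcal M)$.

Let $x_i$ and $\pi_i$ be the nodes and weights of the $n$-point Gauss--Hermite rule for $\gamma$. Start from the components $N(sx_i,1-s^2)$ with weights $\pi_i$, where $s$ is small. By \eqref{eq:overlap}, $b_i:=\int\sqrt{\vphi_i\gamma}\le e^{-s^2x_i^2/8}$. Hence
\[
d_H(\nu_0,\mathcal M)^2=2-2\Big(\sum_i\pi_ib_i^2\Big)^{1/2}\ge cs^2 .
\]
By Mehler's formula, the coefficient of $s^j$ in $p/\gamma$ is $\mathrm{He}_j(x)\sum_i\pi_i\mathrm{He}_j(x_i)/j!$, where $\mathrm{He}_j$ is the Hermite polynomial. It is zero for $1\le j<2n$, because the rule is exact in these degrees. For small $s$, Taylor's theorem in $s$ gives $|p/\gamma-1|\le Cs^{2n}e^{x^2/10}$, and we also have $\gamma/p\le Ce^{x^2/10}$. Thus $\cL^{(0)}\le\int(p-\gamma)^2/p\le Cs^{4n}$. Comparing the two bounds on the length, $cs\le Cs^{2n\zeta/(1+\zeta)}$ for all small $s$. This forces $2n\zeta\le1+\zeta$.
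\end{proof}

\begin{remark}\label{rem:level}
The threshold $\omega_0$ must depend on $L_0$. Take $p_*=\frac12N(-\Delta/2,1)+\frac12N(\Delta/2,1)$, and set every fitted component equal to $N(0,1+\Delta^2/4)$. This is a fixed point of unconstrained EM. Its loss is the difference of the two entropies, which is positive and at most $\frac12\log(1+\Delta^2/4)$. Convergence from every point of $\{\cL\le L_0\}$ therefore requires $\Delta>2\sqrt{e^{2L_0}-1}$. The upper bound on the covariances in Theorem~\ref{thm:clip} excludes such stretched components.
\end{remark}

\end{document}
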